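# Persuading Stable Matching with One Channel per Side

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal who knows the state of the world can use signals to make a matching she favors stable. For non-degenerate markets with a constant number of worlds, Shaki, Gan and Kraus showed that optimal public signaling takes polynomial time, whereas optimal private signaling is NP-hard. We ask what lies in between, when the agents are divided into audiences and each audience hears one signal. Our main result concerns *side-wise* persuasion, where the audiences are the two sides of the market. Under the same assumptions, with agents' values in $[0,1]$ and any constant $\varepsilon>0$, we compute in polynomial time a side-wise policy under which no two agents ever both gain more than $\varepsilon$ by blocking. Its utility is at least that of every exactly stable side-wise policy, however many signals that policy uses. Exact stability is tractable with a constant number of signals per side, and NP-hard without this restriction. For every other division into a fixed number of audiences, classified by the sides each audience contains, even the relaxed guarantee is NP-hard with two worlds and $\varepsilon=1/400$. Public and side-wise persuasion are therefore the only such divisions that admit it, unless P = NP.

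## 1 Introduction

In Bayesian persuasion (Kamenica and Gentzkow, 2011), an informed principal commits to a way of releasing information in order to influence what others choose. In stable matching (Gale and Shapley, 1962), two groups of agents must be paired so that no two agents would rather leave their partners for each other. Shaki, Gan and Kraus (2025), henceforth SGK, combined the two models. The agents' values depend on an unknown world. The principal sends signals and announces a matching, which must be stable under the resulting beliefs, and she maximizes her own utility from the matched pairs.

SGK consider two ways to communicate: all agents hear the same signal, or each hears a separate one. With few worlds and non-degenerate values, the first problem is tractable and the second is NP-hard. A matching market also comes with a division of its own, into two sides. What can the principal compute if she has one channel for each side? And is that division different from any other?

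We answer both questions. Table 1 summarizes the results.

| Audiences | Stable, constant number of signals | Stable, any number of signals | $\varepsilon$-stable, utility at least the stable optimum |
|---|---|---|---|
| Public | P (SGK) | P (SGK) | P (SGK) |
| Side-wise | P (Thm. 4.1) | NP-hard (Thm. 5.4) | P for constant $\varepsilon>0$ (Thm. 5.2) |
| Any other fixed shape | NP-hard (Thm. 6.1) | NP-hard (Thm. 6.1) | NP-hard for $\varepsilon=1/400$ (Thm. 6.1) |
| Private | NP-hard (SGK) | NP-hard (SGK) | NP-hard for $\varepsilon=1/400$ (Thm. 6.1) |

*Table 1: Results for non-degenerate instances with a constant number of worlds. Hardness holds with two worlds, and in the first column with two signals. Shapes are defined in Section 2.*

**Motivation.** A ride-sharing platform runs one application for drivers and another for passengers. A clearinghouse writes separately to schools and to applicants. Such a matchmaker may have to treat all participants on one side alike while being free to tell the two sides different things. This freedom has value even with two agents per side (Example 1).

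### 1.1 Challenges and Contributions

Once audiences hear different signals, one announced matching must be stable under several preference profiles, and finding such a matching is NP-hard in general. Side-wise policies have a useful feature. After everything that is common knowledge has been announced, one can move between any two of the remaining profiles by changing one side at a time. A known rounding argument then finds the best matching for those profiles.

The main obstacle is that there is no constant bound on the number of profiles, so we cannot guess them. Rounding the beliefs does not resolve this. It leaves the target matching only approximately stable, which acts like a tie, and ties make weighted stable matching NP-hard. Keeping one exact representative of each rounded pair of beliefs avoids ties, but disconnects the profiles.

Our contributions are as follows. The algorithms assume non-degeneracy and a constant number of worlds.

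- **A decomposition of information structures.** Every finite two-party information structure can be replaced by a public mixture of small ones with the same prior. Each small structure induces only beliefs close to those on a *connected* part of the original, and the size of that part does not depend on the original (Theorem 5.1).

- **Algorithms for side-wise persuasion.** The decomposition yields, for constant $\varepsilon$, a polynomial-time algorithm for an $\varepsilon$-stable policy that loses no utility against the exactly stable optimum (Theorem 5.2). With a constant number of signals per side we obtain an exact algorithm (Theorem 4.1). The one-signal case is SGK's theorem on public persuasion.

- **The relaxation is necessary.** With two worlds and unrestricted signals, no constant fraction of the side-wise optimum can be attained efficiently by a stable policy, unless P = NP. This remains true for inverse-polynomial $\varepsilon$ (Theorem 5.4). The reduction uses principal's utilities of both signs.

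- **No other division works.** All remaining shapes are NP-hard even for a constant $\varepsilon$ (Theorem 6.1). The ability to keep a single agent uninformed already causes this. The proof also strengthens SGK's hardness of private persuasion to a constant $\varepsilon$.

### 1.2 Related Work

The model and the non-degeneracy condition are SGK's, the latter extending a condition of Xu (2020). We also use two of their techniques. One is to enumerate vertices of a polytope of signaling probabilities before optimizing the matching. The other is an auxiliary agent who limits what the announced matching can reveal. Channels between public and private were studied by Babichenko et al. (2022) and Zabarnyi (2026), in models without a matching constraint. To our knowledge, side-wise persuasion of stable matchings has not been considered.

Weighted stable matching is tractable for strict preferences (Vande Vate, 1989) and hard with ties (Iwama et al., 1999). Stability under several profiles is hard in general (Miyazaki and Okamoto, 2019; Chen et al., 2018). Gangam et al. (2023, 2026) obtain lattice and integrality results when changes are essentially confined to one side, using the rounding of Teo and Sethuraman (1998). Our Lemma 3.4 applies the same argument along a connected graph. It is a tool here, and we claim no novelty for it.

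Approximation of information structures has been studied with the aim of preserving behavior in games (Gensbittel et al., 2022; Bergemann et al., 2024). We need to preserve only pairs of first-order beliefs, but we require a uniform size bound and connectivity. The weights in our decomposition are those of the exponential mechanism (McSherry and Talwar, 2007). Our reduction for exact stability uses a chain of signals as in Rubinstein's (1989) electronic mail game, and the agreement argument of Aumann (1976). Arieli et al. (2021) develop the latter as a constraint on joint posteriors.

## 2 Preliminaries

There are two sides $A$ and $B$ with $n$ agents each, a set $\Omega$ of $d$ worlds, and a prior $\mu\in\Delta(\Omega)$. In world $\omega$, agent $x$ has value $v_x(y\mid\omega)\in[0,1]$ for agent $y$ on the other side. Matchings are perfect, and $M(x)$ is the partner of $x$. The principal's utility is $u(M\mid\omega)=\sum_{(a,b)\in M}u(a,b\mid\omega)$, where the terms may have either sign. All data are rational. We extend $v$ and $u$ linearly from worlds to vectors in $\mathbb R^\Omega$, and $\|\cdot\|$ denotes the $\ell_1$ norm.

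Given $M$, the *gain* of $x$ from $y$ at belief $p$ is $v_x(y\mid p)-v_x(M(x)\mid p)$. Replacing $p$ by $p'$ changes it by at most $\|p-p'\|$.

**Definition 2.1 (Stability).** Given a belief for every agent, $M$ is *$\varepsilon$-stable* if in every pair $(a,b)\notin M$, at least one agent has gain at most $\varepsilon$ from the other. It is *stable* if it is $0$-stable. We allow negative $\varepsilon$, to express stability with a margin.

**Definition 2.2 (Non-degeneracy; SGK).** Give every agent $x$ a strict order, and form the vectors $(v_x(y\mid\omega)-v_x(y'\mid\omega))_{\omega\in\Omega}$ for $y,y'$ consecutive in that order. An instance is *non-degenerate* if, for every choice of orders, any $d$ of these $2n(n-1)$ vectors, counted with multiplicity, are linearly independent.

SGK show that this holds with probability one after an arbitrarily small random perturbation of the values.

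### 2.1 Persuasion with Audiences

Let $\Pi$ be a partition of $A\cup B$ into *audiences*. A *$\Pi$-policy* observes $\omega\sim\mu$ and draws a public label $z$, a matching $M$, and a signal $g_X$ for each $X\in\Pi$, all from finite sets. An agent in $X$ holds the posterior $\mathbb P(\cdot\mid z,M,g_X)$. The policy is $\varepsilon$-stable if $M$ is $\varepsilon$-stable at these posteriors with probability one. Its utility is $\mathbb E\,u(M\mid\omega)$. Algorithms output a policy as a list of its nonzero probabilities.

A policy is a *$k$-signal* policy if every $g_X$ lies in $[k]=\{1,\dots,k\}$. The public label is unrestricted, so the $1$-signal policies are the public ones. A stable $1$-signal policy always exists: announce the world and a matching that is stable in it.

A single audience gives SGK's public persuasion, and singleton audiences give their private persuasion. Every $\Pi$-policy is in particular a private policy. We call the case $\Pi=\{A,B\}$ *side-wise*, and write $\mathrm{OPT}$ for the supremum of the utilities of stable side-wise policies.

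The *shape* of $\Pi$ is the triple that counts the audiences contained in $A$, those contained in $B$, and those meeting both sides. Public persuasion has shape $(0,0,1)$, and side-wise persuasion has shape $(1,1,0)$.

**Example 1.** Let $n=2$, $\Omega=\{0,1\}$ and $\mu(1)=2/3$. The principal gets $1$ from $M=\{(a_1,b_1),(a_2,b_2)\}$ and $0$ from the other matching. Agents $a_2$ and $b_1$ always prefer their partners in $M$. Agents $a_1$ and $b_2$ value their partners at $1/2$ and each other at $\omega$.

A public policy can use $M$ only when world $0$ has posterior probability at least $1/2$, so it earns at most $2/3$. A side-wise policy can stay silent in world $0$ and, in world $1$, alert one side chosen by a fair coin. A side that is not alerted has belief $1/2$. So $M$ is always stable, and the principal earns $1$.

## 3 Structure of Side-wise Policies

An *information structure* is a distribution $\rho$ on $S\times T\times\Omega$, where $S$ and $T$ are finite signal sets for $A$ and $B$. We write $\bar\rho$ for its marginal on $\Omega$, and $p_s$ and $q_t$ for the posteriors at signals of positive probability. Its *support graph* is the bipartite graph formed by the pairs $st$ of positive probability.

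A *piece* is a pair $(\rho,M)$, with utility $u(M\mid\bar\rho)$. It is $\varepsilon$-stable if $M$ is $\varepsilon$-stable at $(p_s,q_t)$ for every edge $st$ of the support graph. Conditioning on $(z,M)$ writes a side-wise policy as a finite mixture of pieces $(\rho_j,M_j)$ with weights $\lambda_j>0$ and
$$\sum_j\lambda_j\bar\rho_j=\mu .$$
Conversely, every such mixture is a policy whose public label names the piece. The policy is $\varepsilon$-stable exactly when all its pieces are.

### 3.1 From Beliefs to Strict Preferences

An *$A$-profile* $P$ gives each agent of $A$ a strict order on $B$. Let $C_P$ be the cone of vectors $p\ge0$ with $v_a(b\mid p)\ge v_a(b'\mid p)$ whenever $a$ ranks $b$ above $b'$. Let $\mathcal L_A$ be the set of $A$-profiles whose cone contains a belief. Define $B$-profiles $Q$, cones $C_Q$ and the set $\mathcal L_B$ in the same way.

For a belief $p$ and a matching $M$, let $P(p,M)\in\mathcal L_A$ rank by value at $p$. Ties are broken in favor of the partner in $M$, and otherwise by index. Define $Q(q,M)$ likewise. The following is immediate.

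**Observation 3.1.** If $M$ is stable at beliefs $(p,q)$, it is stable under the profiles $(P(p,M),Q(q,M))$. If $M$ is stable under $(P,Q)$, it is stable at all beliefs $p\in C_P$, $q\in C_Q$.

**Lemma 3.2.** For constant $d$ and non-degenerate instances, $\mathcal L_A$ and $\mathcal L_B$ can be listed in polynomial time.

*Proof.* The $O(n^3)$ hyperplanes $v_a(b\mid p)=v_a(b'\mid p)$ cut $\Delta(\Omega)$ into $n^{O(d)}$ faces, counting faces of all dimensions. We can list them by inserting the hyperplanes one at a time and testing sign patterns with linear programs. On each face, the agents' weak orders are constant.

Refine these weak orders to strict ones. Each tied consecutive pair gives a difference vector orthogonal to a belief in the face. By non-degeneracy there are at most $d-1$ such pairs in total. Hence each face has at most $d!$ refinements, and $\mathcal L_A$ consists of all these refinements. The proof for $B$ is the same. ∎

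### 3.2 Computing Policies from Templates

**Definition 3.3 (Template).** A *template* $\tau$ is a connected bipartite graph with at least one edge, together with a profile $P_s\in\mathcal L_A$ at each left vertex and a profile $Q_t\in\mathcal L_B$ at each right vertex. A matching is *$\tau$-stable* if it is stable under $(P_s,Q_t)$ for every edge $st$.

**Lemma 3.4.** Given a template $\tau$ and weights on $A\times B$, one can find a maximum-weight $\tau$-stable matching, or decide that none exists, in polynomial time.

The reason is that the Teo–Sethuraman rounding of a fractional stable matching is determined by either side's preferences alone, so it is the same on adjacent edges. Appendix A gives the proof.

A *pattern* is a pair $(\tau,D)$ of a template and a polytope $D$ of information structures. Given a list of patterns, a piece $(\rho,M)$ is *admissible* if $\rho\in D$ and $M$ is $\tau$-stable for some listed $(\tau,D)$.

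**Lemma 3.5.** Suppose we are given a list of patterns with the vertices of their polytopes, and some policy consists of admissible pieces. Then a best such policy can be computed in time polynomial in the size of this input and the instance.

*Proof.* For each pattern $(\tau,D)$ and each vertex $\rho$ of $D$, use Lemma 3.4 to find a $\tau$-stable matching that maximizes $u(\cdot\mid\bar\rho)$, if there is one. This gives admissible pieces $(\rho_j,M_j)$. Solve
$$\max\sum_j\lambda_j\,u(M_j\mid\bar\rho_j)\quad\text{subject to}\quad\sum_j\lambda_j\bar\rho_j=\mu,\quad\lambda\ge0 .$$
The constraints imply $\sum_j\lambda_j=1$, so a solution is a policy.

Now take any admissible piece $(\rho,M)$ and write $\rho$ as a convex combination of vertices of its polytope. Splitting the piece accordingly preserves the marginal on $\Omega$ and the utility, since both are linear in $\rho$. Replacing $M$ at each vertex by the matching computed there cannot lower the utility. So the program's value is at least the utility of any policy made of admissible pieces. ∎

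## 4 Small Number of Signals

**Theorem 4.1.** For constant $d$ and $k$, a best stable $k$-signal side-wise policy of a non-degenerate instance can be computed in polynomial time.

*Proof.* List all templates $\tau$ whose two vertex classes are subsets of $[k]$. There are polynomially many by Lemma 3.2. Let $D_\tau$ consist of the information structures $\rho$ supported on the edges of $\tau$ that satisfy
$$\sum_t\rho(s,t,\cdot)\in C_{P_s}\ \text{ for all }s,\qquad\sum_s\rho(s,t,\cdot)\in C_{Q_t}\ \text{ for all }t .$$
This polytope has at most $k^2d$ variables and polynomially many constraints, so its vertices can be listed in polynomial time. Apply Lemma 3.5 to the patterns $(\tau,D_\tau)$. Every admissible piece uses at most $k$ signals per side and is stable by Observation 3.1.

Conversely, take a piece of any stable $k$-signal policy. The connected component of its support graph that contains the realized pair $st$ is determined by $s$, and also by $t$. Announcing this component changes no posterior. We may therefore assume that every piece $(\rho,M)$ has a connected support graph. Labeling that graph with $P_s=P(p_s,M)$ and $Q_t=Q(q_t,M)$ gives a listed template $\tau$. We have $\rho\in D_\tau$, and $M$ is $\tau$-stable by Observation 3.1. So the piece is admissible. ∎

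## 5 Arbitrary Number of Signals

We now remove the bound on the number of signals. The support graph of an optimal piece may then be large. We show that small connected parts of it are enough to certify approximate stability.

### 5.1 Decomposing Information Structures

Fix $0<\eta\le1/2$. Let $\Gamma$ be a set of $K$ beliefs, with a rounding map $r:\Delta(\Omega)\to\Gamma$ such that $\|r(p)-p\|\le\eta$ for all $p$. Put
$$R=\left\lceil\frac2\eta\Big(K^2+\frac{2K+1}{\eta}\Big)\right\rceil,\qquad L=K^2R+1 .$$
Since $\ln(1+\eta)\ge\eta/2$ and $\ln(1/\eta)\le1/\eta$, we have
$$2^{K^2}\,\eta^{-2K}\,(1+\eta)^{-R}\le\eta. \tag{1}$$
The *color* of an edge $st$ in a support graph is $(r(p_s),r(q_t))\in\Gamma^2$.

**Theorem 5.1.** For every information structure $\nu$, there is a finite mixture of information structures $\rho_j$ on $\Gamma\times\Gamma\times\Omega$, with weights $\lambda_j$, such that $\sum_j\lambda_j\bar\rho_j=\bar\nu$ and the following hold for each $j$.

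1. Under $\rho_j$, every signal $c\in\Gamma$ of positive probability, on either side, induces a posterior within $8\eta$ of $c$.
2. The support graph of $\nu$ has a connected subgraph $H_j$ with at most $L$ edges such that every signal pair used by $\rho_j$ is the color of an edge of $H_j$.

The idea is to announce which colors occur near the realized edge. We add enough noise to this announcement that neither side learns much about the world from it.

*Proof.* **Step 1: views.** Call two edges of the support graph of $\nu$ adjacent if they share an endpoint. Measure distances between edges by this adjacency, with distance $\infty$ between components. The *view* of an edge is the set of colors of the edges at distance at most $R$ from it. At most $2^{K^2}$ views occur, and $W$ below ranges over those that do.

For each $W$, choose an edge with view $W$. For each color in $W$, join the chosen edge to an edge of that color using at most $R$ further edges. The result is a connected subgraph $H_W$ with at most $L$ edges that contains every color in $W$.

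**Step 2: a noisy announcement.** Let $\delta_W(e)$ be the distance from $e$ to the nearest edge with view $W$. With the convention $(1+\eta)^{-\infty}=0$, define
$$\psi_W(e)=\frac{(1+\eta)^{-\delta_W(e)}}{\sum_{W'}(1+\eta)^{-\delta_{W'}(e)}} .$$
The denominator is at least $1$, because $e$ has a view of its own. Between adjacent edges, the numerator and the denominator each change by a factor of at most $1+\eta$. Hence
$$\psi_W(e)\le(1+\eta)^2\,\psi_W(e')\quad\text{for adjacent }e,e'. \tag{2}$$
Define a nonnegative array on $\Gamma\times\Gamma\times\Omega$ by
$$m_W(c,c',\omega)=\sum_{st\text{ of color }(c,c')}\psi_W(st)\,\nu(s,t,\omega).$$
Since $\sum_W\psi_W=1$, the marginals of these arrays on $\Omega$ sum to $\bar\nu$.

A *line with label $c$* consists of the entries with first coordinate $c$, or of the entries with second coordinate $c$. Each array has $2K$ lines. The *posterior* of a nonzero line is its normalized marginal on $\Omega$.

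Fix a signal $s$ for which the vector $\sum_t\psi_W(st)\nu(s,t,\cdot)$ is nonzero. All edges at $s$ are pairwise adjacent. By (2), the normalization of this vector agrees with $p_s$ in each coordinate up to a factor of $(1+\eta)^2$. It is therefore within $(1+\eta)^2-1\le3\eta$ of $p_s$, and within $4\eta$ of $r(p_s)$. The same holds for signals $t$. The posterior of a line is an average of such normalized vectors, so every nonzero line of $m_W$ has its posterior within $4\eta$ of its label.

**Step 3: deleting colors outside the view.** If the color of $e$ is not in $W$, then $\delta_W(e)>R$, and so $\psi_W(e)\le(1+\eta)^{-R}$. Delete from $m_W$ all entries with $(c,c')\notin W$. This removes mass at most $(1+\eta)^{-R}$.

Next, as long as some nonzero line has lost more than an $\eta$ fraction of its original mass, delete the rest of that line. Suppose that before such a step the array has lost mass $\ell$ in total, of which $\ell'\le\ell$ came from this line. After the step it has lost at most $\ell-\ell'+\ell'/\eta\le\ell/\eta$. There are at most $2K$ steps, so the array loses at most $\eta^{-2K}(1+\eta)^{-R}$. Let $m'_W$ be what remains.

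Removing at most an $\eta$ fraction of a distribution and renormalizing moves it by at most $2\eta$. So every nonzero line of $m'_W$ has its posterior within $6\eta$ of its label.

**Step 4: restoring the prior.** Let $w\in\mathbb R_{\ge0}^\Omega$ be the marginal of all deleted mass, summed over all $W$, and let $\gamma=\|w\|$. By (1), $\gamma\le\eta$. For each $W$ with $m'_W\ne0$, set
$$\lambda_W=\frac{\|m'_W\|}{1-\gamma},\qquad
\rho_W(c,c',\omega)=\frac{(1-\gamma)\,m'_W(c,c',\omega)+w(\omega)\sum_{\omega'}m'_W(c,c',\omega')}{\|m'_W\|}.$$
Each $\rho_W$ is a distribution. Since $\sum_W\|m'_W\|=1-\gamma$, the weights sum to $1$, and
$$\sum_W\lambda_W\bar\rho_W=(\bar\nu-w)+w=\bar\nu .$$

A line with posterior $p$ in $m'_W$ has posterior $(1-\gamma)p+w$ in $\rho_W$, which is within $2\gamma\le2\eta$ of $p$. This proves property 1. The structure $\rho_W$ uses only signal pairs in $W$, so $H_W$ proves property 2. ∎

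### 5.2 Efficient Algorithm for Constant $\varepsilon$

**Theorem 5.2.** Fix $d$. Given a non-degenerate instance $\mathcal I$ and $\varepsilon\in(0,1]$, one can compute an $\varepsilon$-stable side-wise policy with utility at least $\mathrm{OPT}$ in time $|\mathcal I|^{\operatorname{poly}(1/\varepsilon)}$, where $|\mathcal I|$ is the encoding length.

*Proof.* Decreasing $\varepsilon$ by a factor of at most two, assume that $1/\varepsilon$ is an integer, and let $\eta=\varepsilon/9$. Let $\Gamma$ consist of the beliefs whose coordinates are multiples of $\eta/d$. Every belief is within $\eta$ of $\Gamma$, and $K\le(d/\eta+1)^d$. Thus $K$ and $L$ are polynomial in $1/\varepsilon$. The algorithm has three steps.

1. List every template $\tau$ with at most $L$ edges, together with every assignment of labels $c_s,c_t\in\Gamma$ to its vertices such that each $C_{P_s}$ contains a belief within $\eta$ of $c_s$ and each $C_{Q_t}$ contains a belief within $\eta$ of $c_t$.
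2. For each labeled template, let $D$ be the set of information structures on $\Gamma\times\Gamma\times\Omega$ that satisfy property 1 of Theorem 5.1 and use only pairs $(c_s,c_t)$ with $st$ an edge of $\tau$.
3. Apply Lemma 3.5 to the patterns $(\tau,D)$.

*Running time.* By Lemma 3.2 there are $|\mathcal I|^{\operatorname{poly}(1/\varepsilon)}$ candidates in step 1, and the conditions on the labels are tested by linear programs. For a line with label $c$ and unnormalized marginal $y\in\mathbb R^\Omega_{\ge 0}$, property 1 reads
$$\Big\|\,y-c\sum_\omega y(\omega)\Big\|\le8\eta\sum_\omega y(\omega),$$
which is a system of $2^d$ linear inequalities. So $D$ is a polytope described by $\operatorname{poly}(1/\varepsilon)$ bits, and its vertices can be listed in time $2^{\operatorname{poly}(1/\varepsilon)}$.

*Stability.* Let $(\rho,M)$ be admissible, and consider a signal pair that it uses. This pair is $(c_s,c_t)$ for some edge $st$ of the template. The two posteriors are within $8\eta$ of $c_s$ and $c_t$. Hence they are within $9\eta=\varepsilon$ of some beliefs $p\in C_{P_s}$ and $q\in C_{Q_t}$. By Observation 3.1, $M$ is stable at $(p,q)$. It is therefore $\varepsilon$-stable at the actual posteriors.

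*Utility.* Take any stable side-wise policy and one of its pieces $(\nu,M)$, with posteriors $p_s,q_t$. Replace this piece by the mixture of the pieces $(\rho_j,M)$ given by Theorem 5.1. This preserves the marginal on $\Omega$ and hence the utility.

On $H_j$, set $P_s=P(p_s,M)$, $Q_t=Q(q_t,M)$, $c_s=r(p_s)$ and $c_t=r(q_t)$. Up to renaming vertices, this labeled template is listed in step 1. The matching $M$ is stable for it by Observation 3.1, and $\rho_j\in D$ by Theorem 5.1. So every stable side-wise policy has the same utility as some policy made of admissible pieces. In particular such policies exist, and the output has utility at least $\mathrm{OPT}$. ∎

### 5.3 Hardness of Exact Stability

Our two reductions share some gadgets. From now on $\Omega=\{0,1\}$, the prior is uniform, and a belief is identified with the probability of world $1$. Values are then affine functions on $[0,1]$. Let $G=(V,E)$ be a graph with independence number $\alpha(G)$.

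- A *couple* consists of one agent from each side. They value each other at $1/2$ in both worlds. A *fresh agent* is a member of a newly added couple.
- Each vertex $i\in V$ has a *switch* with agents $a_i,a'_i\in A$ and $b_i,b'_i\in B$. It is *off* when matched as $(a_i,b_i),(a'_i,b'_i)$, and *on* when matched as $(a_i,b'_i),(a'_i,b_i)$. In each world, one side of the switch likes on and the other likes off. An agent values her partner in the position she likes at $1/2+\kappa$, and her partner in the other position at $1/2-\kappa$. The parameter $\kappa\in(0,1/4]$ depends on the reduction.

Unspecified values are $0$. A pair is *approved* if it lies within a couple or a switch. The matchings made of approved pairs are the matchings $M_I$ for $I\subseteq V$, where $I$ is the set of switches that are on. Under $M_I$, an agent's gain from anyone she values at $0$ is at most $-1/4$.

The principal gets $\phi(\omega)\le25$ for each pair $(a_i,b'_i)$, nothing for other approved pairs, and $-25|V|$ for each unapproved pair. So $u(M_I\mid\omega)=\phi(\omega)|I|$, and every other matching has utility at most $0$ in both worlds.

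The next lemma, proved in Appendix A, removes degeneracy.

**Lemma 5.3.** Given an instance with two worlds and a rational $\delta\in(0,1)$, one can in polynomial time perturb the values within $[0,1]$ so that the instance becomes non-degenerate and every gain changes by at most $\delta$.

**Theorem 5.4.** Fix $c\in(0,1]$ and $\beta>0$. On non-degenerate instances with two worlds and $\mathrm{OPT}>0$, it is NP-hard to compute an $n^{-\beta}$-stable side-wise policy with utility at least $c\cdot\mathrm{OPT}$. In particular, computing an optimal stable side-wise policy is NP-hard.

In the reduction, stability forces $B$ to hold a higher belief than $A$ unless $A$'s belief is low. Such disagreement cannot be common knowledge, so high beliefs must be linked to low ones by a chain of signals. Any edge of $G$ inside $I$ cuts this chain.

*Proof.* Approximating $\alpha(G)$ within any constant factor is NP-hard (Arora and Safra, 1998). Assume that $G$ has $m\ge1$ edges, and put $N=4m$ and $h=1/(10(27N)^2)$.

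**A family of chains.** Take numbers $\xi_s\in\{-1,0,1\}$ for $-N\le s\le N$, with sum $0$ and $\xi_{-N}=0$. Define
$$x_s=10N-5s+\xi_s,\qquad y_s=10N-s .$$
Consider the information structure that gives weight $x_s$ to the signal pair $(s,s-1)$ in world $0$, and weight $y_s$ to the pair $(s,s)$ in world $1$. After normalization its prior is uniform. Its posteriors are
$$p_s=\frac{y_s}{y_s+x_s},\qquad q_t=\frac{y_t}{y_t+x_{t+1}}\ \ (-N\le t<N),\qquad q_{-N-1}=0,\qquad q_N=1 .$$

We have $x_s-x_{s+1}\ge3$ and $y_s-y_{s+1}=1$, and $x_s<2y_t$ for all $s,t$. Hence
$$y_{t+1}x_s-y_tx_{s+1}=y_t(x_s-x_{s+1})-x_s>0 .$$
Taking $s=t$ and $s=t+1$ shows that both sequences of posteriors are strictly increasing. Also $q_s>p_{s+1}$ for $-N\le s<N$, since $y_s>y_{s+1}$.

All these posteriors, for all choices of $\xi$, are fractions with denominator at most $27N$. Any two distinct ones therefore differ by at least $10h$. It follows that every belief pair $(p,q)$ in the support satisfies
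$$q\ge p+10h\qquad\text{or}\qquad(p,q)=(11/26,\,0). \tag{3}$$

Give the $\ell$-th edge $e$ of $G$ the position $s_e=-N+2\ell-1$. The sets $\{s_e,s_e+1\}$ are disjoint and lie in $(-N,-N/2]$. Let $\theta_e$ and $\theta'_e$ be the values of $p_{s_e}$ and $q_{s_e}$ for $\xi=0$. By monotonicity,
$$11/26+10h\le\theta_e\le21/46. \tag{4}$$

**Reduction.** Use switches with $\kappa=1/4$ in which side $A$ always likes off. Let $\phi(0)=-21$ and $\phi(1)=25$, so that $u(M_I\mid p)=(46p-21)|I|$.

For affine functions $f,g$ with $|f|\le1$ and $|g|\le2$ on $[0,1]$, a *guard* $(f,g)$ is a pair of fresh agents $a\in A$ and $b\in B$, from different couples, with
$$v_a(b\mid p)=\tfrac12+\tfrac14f(p),\qquad v_b(a\mid q)=\tfrac12+\tfrac14g(q).$$
A guard *controlled by $i\in V$* uses $a_i$ in place of $a$, with $v_{a_i}(b\mid p)=\frac14+\frac14f(p)$.

Under $M_I$, call a guard *active* if it is uncontrolled or is controlled by a vertex in $I$. The two gains in an active guard are $f(p)/4$ and $g(q)/4$. In an inactive guard, the gain of $a_i$ is at most $-1/4$. We add the following guards.

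- **(G0)** For each multiple $\theta$ of $h$ in $[11/26+h,\,1]$, the uncontrolled guard $(p-\theta,\ \theta+4h-q)$.
- **(G1)** For each edge $e=ij$ with $i<j$, the guard $(\theta_e+2h-p,\ q-\theta'_e+2h)$, controlled by $i$.
- **(G2)** For the same edge, the guard $(p-\theta_e+2h,\ \theta'_e+2h-q)$, controlled by $j$.

Finally, add couples until $n^{-\beta}\le h/8$. The instance has polynomial size.

**Claim 1.** *Some $(-h/4)$-stable side-wise policy has utility $2\alpha(G)$.*

Let $I$ be a maximum independent set. For each edge $e=ij$ with $i<j$, set $(\xi_{s_e},\xi_{s_e+1})=(1,-1)$ if $j\in I$, and $(-1,1)$ otherwise. Set all other $\xi_s$ to $0$. Use the resulting chain and always announce $M_I$. The utility is $2|I|$.

In an unmatched pair within a switch, one agent has gain $-1/2$. It remains to check that $\min(f,g)\le-h$ for each active guard at each belief pair in the support.

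For (G0), apply (3). In the first case $f+g\le-6h$, and in the second case $f\le-h$.

Now take an edge $e=ij$. If $j\in I$, then $i\notin I$, so only (G2) is active. Our choice of $\xi$ gives $p_{s_e}\le\theta_e-10h$ and $q_{s_e}\ge\theta'_e+10h$. Each signal pair $(s,t)$ in the support has $s\le s_e$ or $t\ge s_e$. By monotonicity, $\min(f,g)\le-8h$.

If $j\notin I$, then only (G1) can be active. Now $p_{s_e}\ge\theta_e+10h$ and $q_{s_e}\le\theta'_e-10h$. Each signal pair in the support has $s\ge s_e$ or $t\le s_e$, so again $\min(f,g)\le-8h$. This proves the claim.

**Claim 2.** *Every $(h/4)$-stable side-wise policy has utility at most $25\alpha(G)$.*

It suffices to show that an $(h/4)$-stable piece $(\rho,M_I)$ has utility at most $0$ when $I$ contains both ends of an edge $e$. Regard the two posteriors $p,q$ as random variables under $\rho$. Every active guard satisfies $\min(f(p),g(q))\le h$ with probability one.

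By (G2), $p>\theta_e$ implies $q>\theta'_e$. By (G1), $q>\theta'_e$ implies $p>\theta_e$. So the event
$$F=\{p>\theta_e\}=\{q>\theta'_e\}$$
is determined by either side's signal. Consequently
$$\mathbb E[p\,\mathbf 1_F]=\mathbb P(\omega=1,\ F)=\mathbb E[q\,\mathbf 1_F]. \tag{5}$$

On $F$, choose a multiple $\theta$ of $h$ with $p-2h\le\theta<p-h$. By (4), there is a guard (G0) for this $\theta$. It has $f(p)>h$, so $g(q)\le h$, which gives $q\ge\theta+3h\ge p+h$. Together with (5), this forces $\mathbb P(F)=0$. Hence $\bar\rho(1)=\mathbb E[p]\le\theta_e\le21/46$, and the piece has utility at most $0$. This proves the claim.

**Removing degeneracy.** Apply Lemma 5.3 with $\delta=h/8$. The policy of Claim 1 remains stable, so $\mathrm{OPT}\ge2\alpha(G)$. Every $n^{-\beta}$-stable policy of the new instance is $(h/4)$-stable in the old one. So a policy as in the theorem has utility between $2c\,\alpha(G)$ and $25\alpha(G)$, which approximates $\alpha(G)$ within a constant factor. ∎

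## 6 Using Other Audiences

Lemma 3.4 applies to side-wise policies because two outcomes that an audience cannot distinguish give an entire side the same preferences. With any other shape except the public one, an uninformed audience can link two outcomes in which both sides' preferences change.

**Theorem 6.1.** Fix a shape other than $(0,0,1)$ and $(1,1,0)$. Given a non-degenerate instance with two worlds and a partition $\Pi$ of that shape, it is NP-hard to compute a $\frac1{400}$-stable $\Pi$-policy whose utility is at least that of every stable $2$-signal $\Pi$-policy. The same holds for private persuasion.

*Proof.* Computing $\alpha(G)$ is NP-hard for graphs of maximum degree three (Garey et al., 1976). Greedily find a proper coloring of such a graph with four colors, and write the color of $i$ as $(\chi_0(i),\chi_1(i))\in\{0,1\}^2$.

**Reduction.** Use the gadgets of Section 5.3 with $\kappa=1/64$ and $\phi\equiv1$. In switch $i$ and world $\omega$, side $A$ likes on exactly when $\chi_\omega(i)=1$. We add three kinds of pairs.

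*Edge pairs.* For each edge, choose a world $\omega$ in which the colors of its ends differ. Name the ends $i,j$ so that $\chi_\omega(i)=0$ and $\chi_\omega(j)=1$. Then $a_i$ and $b_j$ both like off in $\omega$. Let them value each other at $1/2$ in $\omega$, and at $1/2-2\kappa$ in the other world. In $\omega$, each has gain $\kappa$ from the other if her own switch is on, and $-\kappa$ if it is off. In the other world, both gains lie in $[-3\kappa,-\kappa]$.

*A ring.* Arrange all switch agents in a directed cycle. Between each two consecutive ones, insert one or two fresh agents so that the sides alternate. For each arc $x\to y$ of the resulting ring, set
$$v_x(y\mid p)=\tfrac12+\tfrac12\big(p-\tfrac1{16}\big),\qquad v_y(x\mid p)=\tfrac12+\tfrac12\big(\tfrac{15}{16}-p\big).$$
Every arc involves a fresh agent, and each fresh agent has her own couple, so no value is specified twice.

*A sentinel.* Add a fresh agent $x^*$, and two fresh agents $y_0,y_1$ on the other side who value $x^*$ at $1$. Set
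$$v_{x^*}(y_0\mid p)=\tfrac12+\tfrac12\big(\tfrac14-p\big),\qquad v_{x^*}(y_1\mid p)=\tfrac12+\tfrac12\big(p-\tfrac34\big).$$

*Audiences.* The given shape has an audience $X_0$ such that the other audiences still meet both sides. Indeed, if some audience meets both sides, we can take any other audience as $X_0$. Otherwise one side has at least two audiences, and we take one of those.

Choose audiences $X_A,X_B\ne X_0$, possibly equal, that are to meet $A$ and $B$ respectively. Choose the side of $x^*$ to suit $X_0$, and put $x^*$ there. Put all other agents in $X_A$ or $X_B$ according to their side. If an audience still lacks a side required by the shape, add a couple with one member in that audience and the other in $X_A$ or $X_B$. For private persuasion, use singletons instead.

**Claim 1.** *Some $(-\frac1{64})$-stable $2$-signal $\Pi$-policy has utility $\alpha(G)$.*

Reveal the world to the audiences that contain ring agents, and reveal nothing to the others. Always announce $M_I$ for a maximum independent set $I$. We check each kind of unmatched pair with specified values.

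- Within a switch, one agent has gain $-2\kappa$.
- In an edge pair, at least one switch is off, so one gain is at most $-\kappa$ in either world.
- On an arc $x\to y$, the gain of $x$ in world $0$ and the gain of $y$ in world $1$ are at most $-\frac1{32}+\kappa=-\frac1{64}$.
- The sentinel has belief $1/2$, so her gain from $y_0$ and from $y_1$ is $-1/8$.

This proves the claim.

**Claim 2.** *Every $\frac1{200}$-stable private policy has utility at most $\alpha(G)$.*

Condition on a public announcement $(z,M_I)$ of positive probability. It suffices to show that $I$ is independent.

On an arc $x\to y$, the gain of $x$ exceeds $\frac1{32}-\kappa=\frac1{64}$ if her belief exceeds $1/8$. The gain of $y$ exceeds $\frac1{64}$ if her belief is below $7/8$. So if $x$ has belief above $1/8$, then $y$ has belief at least $7/8$. Going around the ring shows that every outcome is of one of two kinds. In a *low* outcome all ring agents have belief at most $1/8$, and in a *high* outcome they all have belief at least $7/8$.

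Agents $y_0$ and $y_1$ always have gain $1/2$ from the sentinel. Her belief must therefore always lie in $[\frac14-\frac1{100},\,\frac34+\frac1{100}]$. Averaging over her signals gives
$$\tfrac18<\mathbb P(\omega=1\mid z,M_I)<\tfrac78 .$$
This probability is also the average belief of any ring agent. Hence low and high outcomes both occur with positive probability.

Suppose that $I$ contains both ends of an edge, and let $\omega$ be the world chosen for that edge. In some outcome, both agents of its edge pair give $\omega$ probability at least $7/8$. Each then has gain at least
$$\tfrac78\kappa-\tfrac18\cdot3\kappa=\tfrac1{128}>\tfrac1{200},$$
a contradiction. This proves the claim.

**Removing degeneracy.** Apply Lemma 5.3 with $\delta=1/400$. The policy of Claim 1 remains stable. Every $\frac1{400}$-stable $\Pi$-policy of the new instance is a $\frac1{200}$-stable private policy of the old one. So a policy as in the theorem has utility exactly $\alpha(G)$. ∎

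Theorems 4.1, 5.2 and 6.1 together give the classification.

**Corollary 6.2.** Assume P $\ne$ NP, and fix a shape. The following are equivalent.

1. For all constants $d$ and $\varepsilon>0$, there is a polynomial-time algorithm that, given a non-degenerate instance and a partition $\Pi$ of this shape, outputs an $\varepsilon$-stable $\Pi$-policy at least as good as every stable $\Pi$-policy.
2. The shape is public or side-wise.

## 7 Conclusion

In non-degenerate markets with few worlds, a principal can address the two sides separately and still reach the optimal utility efficiently, provided that she tolerates a small constant incentive to block. Among fixed shapes, no other departure from public signaling has this property unless P = NP.

The exponent in Theorem 5.2 is a large polynomial in $1/\varepsilon$. Theorem 5.4 excludes a running time polynomial in both $|\mathcal I|$ and $1/\varepsilon$ unless P = NP, but we do not know whether $f(\varepsilon)\cdot\operatorname{poly}(|\mathcal I|)$ is possible. Also, as in SGK, our agents draw no inference from another agent's willingness to block. Whether the classification survives such inference is open.

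## Appendix A: Omitted Proofs

**Proof of Lemma 3.4.** We first recall the rounding of Teo and Sethuraman (1998). For a doubly stochastic matrix $x$ and strict profiles $P,Q$, put
$$\ell^P_{ab}=\sum_{b':\ a\text{ ranks }b'\text{ above }b}x_{ab'},\qquad
\ell^Q_{ab}=\sum_{a':\ b\text{ ranks }a'\text{ below }a}x_{a'b}.$$
The matrix of a matching satisfies
$$\ell^P_{ab}\ge\ell^Q_{ab}\quad\text{for all }a,b \tag{6}$$
exactly when the matching is stable under $(P,Q)$.

Let $x$ be any doubly stochastic solution of (6). Summing within rows and within columns gives
$$\sum_{a,b}x_{ab}\ell^P_{ab}=\tfrac12\Big(n-\sum_{a,b}x_{ab}^2\Big)=\sum_{a,b}x_{ab}\ell^Q_{ab}.$$
So equality holds in (6) whenever $x_{ab}>0$. We can therefore define the possibly empty interval
$$J_{ab}=[\ell^P_{ab},\ \ell^P_{ab}+x_{ab})=[\ell^Q_{ab},\ \ell^Q_{ab}+x_{ab}). \tag{7}$$
For fixed $a$, these intervals partition $[0,1)$ from her best partner to her worst. For fixed $b$, they partition it from worst to best. Thus $M_\theta=\{(a,b):\theta\in J_{ab}\}$ is a matching for each $\theta\in[0,1)$, and $x$ is the average of these matchings.

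If $a$ prefers $b$ to $M_\theta(a)$, then $\theta\ge\ell^P_{ab}+x_{ab}\ge\ell^Q_{ab}+x_{ab}$, so $b$ prefers $M_\theta(b)$ to $a$. Hence $M_\theta$ is stable under $(P,Q)$.

Now impose (6) for $(P_s,Q_t)$ on every edge $st$ of the template, and let $x$ be feasible. By (7), the intervals are determined by $x$ and $P_s$ alone, and also by $x$ and $Q_t$ alone. Edges that share an endpoint therefore give the same intervals, and by connectivity all edges do. So each $M_\theta$ is $\tau$-stable. The feasible region is thus the convex hull of the $\tau$-stable matchings, and linear programming finds an optimal vertex or reports that the region is empty. ∎

**Proof of Lemma 5.3.** View each pair $(v_x(y\mid0),v_x(y\mid1))$ as a point in the unit square that belongs to agent $x$. A *difference* is the vector between two points of the same agent, taken once for each unordered pair. It suffices to make all differences nonzero and pairwise non-parallel.

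Place the points one at a time. The next point of agent $x$ preserves the property if it avoids three kinds of lines:

- the horizontal line through each earlier point of $x$;
- each line through an earlier point of $x$ that is parallel to an existing difference;
- each line through two earlier points of $x$.

The number $\ell$ of these lines is polynomial. Choose an axis-parallel square of side $\delta/2$ that contains the original point and lies inside the unit square. Place a regular $(\ell+2)\times(\ell+2)$ grid in it. A line contains at most $\ell+2$ grid points, so some grid point avoids all $\ell$ lines, and we use that point.

Every coordinate has polynomial encoding length. Each value moves by at most $\delta/2$, so each gain moves by at most $\delta$. ∎
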